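# Size-Independent Settling of the Compact Fused Lasso Network Holds up to Dimension Four and Fails in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mohammadi's compact neural network solves the fused lasso signal approximator (FLSA) with one neuron per edge of a graph. This paper asks whether the time needed to make every output accurate is independent of the size of the graph. The continuous-time network is studied on unweighted graphs, with initial states in the dual feasible box. On grids of dimension at most four, the settling time is bounded independently of the size and the data. On grids of sufficiently high dimension, it is not. There, for suitable data and a suitable warm start, all outputs stay within $\lambda_2/\sqrt T$ of the optimum until time $T$, where $\lambda_2$ is the fusion parameter, and one of them then errs by a fixed fraction of $\lambda_2$. For a fixed small tolerance and a sufficiently large degree bound, the worst settling time over graphs with at most $n$ vertices is at least a power of $n$ and at most $O(\sqrt{n\log n})$. The exact critical dimension is left open.

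**Index Terms**—Critical dimension, fused lasso, Lyapunov stability, neural network, settling time.

## I. Introduction

Given data $y$ on the vertices of a graph with incidence matrix $D$, the FLSA [2] is the problem

$$\min_x\ \tfrac12\|x-y\|^2+\lambda_1\|x\|_1+\lambda_2\|Dx\|_1,\qquad \lambda_1\ge0,\ \lambda_2>0. \tag{1}$$

Mohammadi [1] solved it on a chain by a one-layer network with two consecutive projections. That paper draws the circuit for a general $D$, names images as a next application, and argues that the total cost is linear in the signal length. Such a cost requires the settling time to stay bounded as the circuit grows, which Lyapunov stability does not guarantee.

The network is a continuous-time form of the dual projected gradient method [3]. For graphs with $n$ vertices and bounded degree, the standard analysis of that method certifies coordinatewise accuracy $\varepsilon\lambda_2$ after $O(n/\varepsilon^2)$ steps, or $O(\sqrt n/\varepsilon)$ steps with momentum [4]. Ye *et al.* [5] obtain sharp linear rates once the active set has been identified. Centorrino *et al.* [6] prove linear-exponential bounds for weakly contracting dynamics, with constants that depend on the instance. Locality of the *minimizer* is known for related network problems [7], [8]. To my knowledge, none of this work decides whether the *dynamics* settles in a size-independent time.

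The contributions are as follows.

1) Uniformly in the size and the data, the maximum-norm error at time $t$, in units of $\lambda_2$, is $O(t^{-1/2})$ on chains, which is sharp. It is $\tilde O(t^{-1/3})$ on images, $\tilde O(t^{-1/6})$ on volumes, and $O((\log t)^{-1/5})$ on four-dimensional grids.
2) No such bound tending to zero exists on grids of sufficiently high dimension. A suitable, arbitrarily small change of the data can make a settled network produce an error of fixed size after an arbitrarily long delay.
3) On every bounded-degree graph the settling time is $O(\sqrt{n\log n}\,\varepsilon^{-3/2})$. On some bounded-degree trees it is at least a power of $n$ for a fixed $\varepsilon$.

The upper bounds rest on a localized monotonicity formula for the velocity. It adapts the decay of the velocity in gradient flows [9] and uses exponential weights in the manner of Davies [10]. The lower bound builds a self-reproducing amplifier from gates. That strategy is borrowed from Tao's blowup construction for an averaged fluid equation [11], although the gates are different.

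Section II fixes the model. Section III proves the upper bounds, and Section IV constructs the instability. Section V gives the consequences for complexity, and Section VI concludes.

## II. Neurodynamic Model

Let $G$ be a finite graph with $n\ge2$ vertices and degrees at most $\Delta$. Put $(Dx)_e=x_i-x_j$ for an edge $e=(i,j)$, and write $z_{ji}=-z_{ij}$ for edge variables. Let $P$ be the coordinatewise projection onto $[-\lambda_2,\lambda_2]$, and let $S$ be soft thresholding at $\lambda_1$. The network of [1, eqs. (5), (6)] is

*State equation*

$$\dot z=P(z+Dx)-z \tag{2}$$

*Output equation*

$$x=S(u),\qquad u=y-D^Tz. \tag{3}$$

The box $\|z\|_\infty\le\lambda_2$ is invariant, and all states are taken in it. The equilibria are the dual solutions of (1). They need not be unique, but each has the minimizer $x^*$ as its output.

*Definition 1 (Settling Time):* Let $\mathrm{Err}_G(t)$ be the supremum of $\|x(t)-x^*\|_\infty/\lambda_2$ over $y$, $\lambda_1$, and the initial state. By scaling, it does not depend on $\lambda_2$. The settling time is

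$$\tau_G(\varepsilon)=\inf\{T\ge 0:\ \mathrm{Err}_G(t)\le\varepsilon\text{ for all }t\ge T\}.$$

A family of graphs *settles uniformly* if $\sup_G\tau_G(\varepsilon)<\infty$ for every $\varepsilon>0$.

A *$d$-dimensional grid* is a box in $\mathbb Z^d$ with nearest-neighbor edges. The graph ball of radius $r$ about $o$ is denoted by $\mathcal B(o,r)$. Two standard facts will be needed.

*Lemma 1:* Let $\lambda_1=0$.

1) Along a trajectory, $\max_i x_i$ is nonincreasing and $\min_i x_i$ is nondecreasing.
2) The minimizers $x,x'$ for data $y,y'$ satisfy $\|x-x'\|_\infty\le\|y-y'\|_\infty$.

*Proof:* The velocity $\dot z_e=P(z_e+(Dx)_e)-P(z_e)$ lies between $0$ and $(Dx)_e$, which gives 1).

For 2), let $z,z'$ be equilibria and $U=\{i:x_i-x_i'>\|y-y'\|_\infty\}$. An edge from $i\in U$ to $j\notin U$ has $x_i-x_j>x_i'-x_j'$, so $z_{ij}\ge z'_{ij}$. Hence $\sum_U(x_i-x_i')\le\sum_U(y_i-y_i')$, and $U$ is empty. The other sign is symmetric. ■

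## III. Settling Analysis

In this section $\lambda_2=1$, and $C$ denotes constants depending only on $\Delta$. Fix an equilibrium $z^*$ and put

$$u^*=y-D^Tz^*,\qquad v=\dot z,\qquad w=z-z^*,\qquad \xi=x-x^*.$$

Then $|\xi_i|\le2\Delta$. To remove any dependence on the size of the data, let $f^*$ be $Dx^*$ truncated to $[-4\Delta-2,4\Delta+2]$, and let $f=f^*+D\xi$. Then $P(z+f)=P(z+Dx)$ and $f_e^*w_e\le0$. With $\nu=f-v$, the projection inequality gives

$$\nu_ev_e\ge0,\qquad f_e(\zeta-z_e)\le v_e(\zeta-z_e)+\nu_ev_e\quad\text{for }|\zeta|\le1. \tag{4}$$

Since $S$ is nondecreasing and 1-Lipschitz,

$$\tfrac12(S(b)-S(a))^2\le\int_a^b(S(r)-S(a))\,dr\le(S(b)-S(a))(b-a). \tag{5}$$

Fix a vertex $o$ and $R\in[1,\infty]$. Give vertex $i$ the weight $\omega_i=\exp(-\mathrm{dist}(o,i)/R)$, and give each edge the smaller weight of its endpoints. In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ carry these weights. Adjacent weights have ratio $1+O(1/R)$, so

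$$|\langle a,Db\rangle-\langle D^Ta,b\rangle|\le CR^{-1}\|a\|\,\|b\|. \tag{6}$$

Finally, set

$$W=\sum_i\omega_i,\qquad \rho=\langle\nu,v\rangle\ge0,\qquad g=\langle f,v\rangle=\|v\|^2+\rho .$$

*Lemma 2 (Local Energy):* If $T\ge2$ and $R\ge\sqrt T$, then $\int_{T/2}^Tg\,dt\le CW/T$.

*Proof:* Consider the Lyapunov function

$$\mathcal E=\sum_i\omega_i\int_{u_i^*}^{u_i}(S(r)-x_i^*)\,dr-\langle f^*,w\rangle .$$

By (5), $\frac12\|\xi\|^2\le\mathcal E\le CW$. By (6) and Young's inequality,

$$\dot{\mathcal E}=-\langle\xi,D^Tv\rangle-\langle f^*,v\rangle\le-\tfrac12g+CR^{-2}\mathcal E. \tag{7}$$

Using (5), (6), and then (4) with $\zeta=z_e^*$, one obtains

$$\mathcal E\le-\langle f,w\rangle+CR^{-1}\|w\|\|\xi\|\le-\langle v,w\rangle+g+\tfrac12\mathcal E+CWR^{-2}.$$

Together with (7), this gives

$$\tfrac12\mathcal E\le-\frac{d}{dt}\left(\tfrac12\|w\|^2+2\mathcal E\right)+CWR^{-2}.$$

Thus $\int_0^{T/2}\mathcal E\,dt\le CW$, and $\mathcal E(t_0)\le CW/T$ for some $t_0\le T/2$. By (7) and Grönwall's inequality, $\mathcal E\le CW/T$ on $[t_0,T]$. Integrating (7) over that interval proves the claim. ■

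The next lemma shows that a large velocity at time $T$ requires a large average dissipation over every earlier window. For $0\le s\le T$, define

$$I(s)=\int_{T-s}^Tg\,d\tau,\qquad J(s)=\int_{T-s}^T\left(\rho(\tau)+\|v(\tau)-v(T-s)\|^2\right)d\tau.$$

*Lemma 3 (Monotonicity):* There is $K=K(\Delta)\ge1$ such that, if $1\le\sigma\le T$ and $R\ge K\sqrt\sigma$, then

$$\|v(T)\|^2+\int_0^\sigma\frac{J(s)}{(s+2)^2}\,ds\le C\,\frac{I(\sigma)}{\sigma}.$$

*Proof:* Let $s\le\sigma$, $t=T-s$, and $X=\max_{t\le\tau\le T}\|x(\tau)-x(t)\|^2$. For $t'\in[t,T]$,

$$\int_t^{t'}g\,d\tau=\langle f(t),z(t')-z(t)\rangle+\int_t^{t'}\langle v(\tau),D(x(\tau)-x(t))\rangle\,d\tau.$$

By (4), the first term is at most $\rho(t)+\int_t^{t'}\langle v(t),v(\tau)\rangle d\tau$. By (6), the identity $D^Tv=-\dot u$, and (5), the second term is at most

$$-\tfrac12\|x(t')-x(t)\|^2+CR^{-1}\sqrt{sI(s)X}.$$

Substitute $2\langle v(t),v(\tau)\rangle=\|v(t)\|^2+\|v(\tau)\|^2-\|v(\tau)-v(t)\|^2$. It follows that

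$$\int_t^{t'}\left(g+\rho+\|v(\tau)-v(t)\|^2\right)d\tau+\|x(t')-x(t)\|^2\le(s+2)g(t)+C_1R^{-1}\sqrt{sI(s)X}$$

with $C_1=C_1(\Delta)$. Since $g(t)=I'(s)$, the quantity $Y=\max\{I(s)+J(s),X\}$ satisfies

$$Y\le(s+2)I'(s)+C_1R^{-1}\sqrt s\,Y.$$

For $K\ge2C_1$, this yields

$$\frac{d}{ds}\frac{I}{s+2}\ge\frac{J}{2(s+2)^2}-\frac{C_1}{R\sqrt s}\,\frac{I}{s+2}.$$

The integrating factor $\exp(2C_1\sqrt s/R)$ lies between $1$ and $3$. Hence both $I(1)$ and $\int_0^\sigma J(s)(s+2)^{-2}ds$ are at most $CI(\sigma)/\sigma$.

The right-hand side of (2) is $C$-Lipschitz in the weighted norm. Grönwall's inequality therefore gives $\|v(T)\|\le C\|v(\tau)\|$ on $[T-1,T]$, so $\|v(T)\|^2\le CI(1)$. ■

Velocities are converted into output errors by a ball-growing argument, of the kind used for local densities in [8].

*Lemma 4:* Let $r\ge1$ be an integer. For any state, let $\eta^2$ be the unweighted sum of $v_e^2$ over the edges meeting $\mathcal B(o,2r)$. Then

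$$|x_o-x_o^*|\le C\left(\sqrt r\,\eta+\frac1r\log\left(2+\frac{|\mathcal B(o,2r)|}{r}\right)\right).$$

*Proof:* By symmetry, it suffices to treat the case $\theta:=\xi_o>4\Delta\sqrt r\,\eta$. For adjacent vertices, write $i\to j$ if $z_{ij}+v_{ij}<z_{ij}^*$. In that case $z_{ij}+v_{ij}<1$, which forces $x_i-x_j\le v_{ij}$. Also $z^*_{ij}>-1$, which forces $x_i^*\ge x_j^*$. Therefore $\xi_j\ge\xi_i-|v_{ij}|$.

Let $U_k$ be the set reached from $o$ by at most $k$ arrows. On $U_{2r}$,

$$u_i-u_i^*\ge\xi_i\ge\theta-\sqrt{2r}\,\eta\ge\theta/2.$$

For $k<2r$, summation over $U_k$ gives

$$\frac\theta2|U_k|\le\sum_{i\in U_k,\ j\notin U_k}(z_{ij}^*-z_{ij})\le2\Delta|U_{k+1}\setminus U_k|+\Delta\eta|U_k|,$$

because a term is at most $2$ if $i\to j$ and at most $v_{ij}$ otherwise. Thus $|U_{k+1}|\ge(1+\theta/(8\Delta))|U_k|$. In particular, each step adds a vertex, and

$$|\mathcal B(o,2r)|\ge|U_{2r}|\ge r\,(1+\theta/(8\Delta))^r.$$

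Since $\theta\le2\Delta$, taking logarithms finishes the proof. ■

*Theorem 1:* Let $T\ge2$. Every graph with $n$ vertices and degrees at most $\Delta$ satisfies

$$\mathrm{Err}_G(T)\le C\left(\frac{n\log n}{T^2}\right)^{1/3}. \tag{8}$$

Every $d$-dimensional grid, whatever its size, satisfies

$$\mathrm{Err}_G(T)\le C\times\begin{cases}T^{-1/2},&d=1,\\ T^{-(4-d)/6}(\log T)^{1/3},&d=2,3,\\ (\log T)^{-1/5},&d=4.\end{cases} \tag{9}$$

The order for $d=1$ cannot be improved.

*Proof:* For $R\ge K\sqrt T$, Lemmas 2 and 3 give

$$\|v(T)\|^2+\int_0^{T/2}\frac{J(s)}{(s+2)^2}\,ds\le\frac{CW}{T^2}. \tag{10}$$

The bound (8) is trivial if $n\log n>T^2$. Otherwise take $R=\infty$, so that $W=n$, and apply Lemma 4 with $r=\lceil(T^2/n)^{1/3}(\log n)^{2/3}\rceil$.

On a grid, take $R=K\sqrt T$, so that $W\le CT^{d/2}$. For $r\le C\sqrt T$, (10) gives $\eta^2\le CT^{d/2-2}$. Apply Lemma 4 with $r=\lceil\sqrt T\rceil$ for $d=1$, and with $r=\lceil T^{(4-d)/6}(\log T)^{2/3}\rceil$ for $d=2,3$.

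For $d=4$, the right-hand side of (10) is only a constant, and the integral must be used. One may assume that $T$ is large. By (10), some $\sigma\in[\sqrt T,T/2]$ has $J(\sigma)\le C\sigma/\log T$. Put $M=(\log T)^{1/3}$ and $s=\sigma/M$. A tilde will mark the smaller weights with $R=K\sqrt s$, whose total is at most $Cs^2$.

The mean $\bar v$ of $v$ over $[T-\sigma,T]$ has entries of size at most $2/\sigma$, because $z$ stays in the box. Since the mean minimizes the squared deviation,

$$\tilde I(s)\le\int_{T-\sigma}^T\left(\rho+2\|v-\bar v\|^2\right)d\tau+2s\|\bar v\|_\sim^2\le2J(\sigma)+CsM^{-2}.$$

Lemma 3, applied with the smaller weights, gives

$$\|v(T)\|_\sim^2\le C\left(M/\log T+M^{-2}\right)\le C(\log T)^{-2/3}.$$

Lemma 4 with $r=\lceil(\log T)^{1/4}\rceil$ completes the proof of (9).

For sharpness on the chain, take $y=0$, $\lambda_1=0$, and $z_j(0)=\sin(\pi j/n)$. Then $z(t)=\exp(-4t\sin^2(\pi/(2n)))\,z(0)$ and $x^*=0$. For $n=\lceil\sqrt T\rceil$, the output $|x_1(T)|$ has order $T^{-1/2}$. ■

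## IV. Instability in High Dimensions

The construction is a tree of amplifiers. A timer emits a voltage of order $1/L$ after a delay of order $L^2$. Each subsequent stage combines boundedly many copies of its input to multiply the voltage by $\sqrt2$ and halve its duration. After $O(\log L)$ stages, the voltage has constant size.

Until the end of the section, $\lambda_1=0$ and $\lambda_2=\lambda$ is a large constant. Norms are unweighted, and $C$ and $O(\cdot)$ involve absolute constants. The output $x_i$ is called a *voltage*, and the change of $z_e$ is the *charge* that has crossed $e$. An edge is *linear* while $|z_e+(Dx)_e|\le\lambda$, in which case $\dot z_e=(Dx)_e$.

Prescribing $x$ and $z$ at one time determines the data $y=x+D^Tz$. Delaying a trajectory, negating it, or adding a constant to its voltages gives another trajectory.

### A. Sources and Gates

The parameters are an even integer $H\ge2$, a number $0<\kappa\le1/(2H)$, an integer $N$, and a least scale $\ell_*\ge2/\kappa$. For $\ell\ge\ell_*$, the *unit* $k=k(\ell)$ is the power of two in $[\kappa\ell,2\kappa\ell)$.

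*Definition 2 (Source):* A source at scale $\ell$ is a rooted tree with a trajectory on an interval $[t_0,\infty)$, where $t_0\le0$ and $\|x\|_\infty\le3/\ell$. Its root $o$ is the free end of a pendant path of at least $k-1$ edges, called the *lead*.

The source is *quiet until $t_1$ at level $a$* if $x=a/\ell$ and $z=0$ along the lead throughout $[t_0,t_1]$. Every source is required to be quiet until time $0$. Its *signal* is

$$F(t)=\frac1\ell\int_0^{t\ell^2}x_o(\tau)\,d\tau.$$

Signals at level $0$ are extended by zero to negative times. A path of $k-1$ edges at constant voltage $a/\ell$ is a *constant source*, with signal $at$.

*Definition 3 (Gate):* Take two sources at scale $\ell$, with levels $a,b$ and signals $A,B$. Choose $c\in[0,50]$ and $\beta\in\{\frac12,1\}$. Put $m=Hk$ and $\mu=m/\ell\le1$.

- Form a path $p_0,\dots,p_m$, called the *wire*.
- Link $p_0$ to the roots of $N$ copies of the first source, and $p_m$ to the roots of $N$ copies of the second.
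- Attach a new lead of $k-1$ edges at the *tap*. The tap is $p_{m/2}$ if $\beta=\frac12$, and $p_{m-k}$ if $\beta=1$.

At time $0$, the copies are in their own states. The voltage is $a/\ell$ at $p_0$, $b/\ell$ at $p_m$, and $0$ at the other new vertices. All new edges have $z=0$, except that $z=\lambda-c/\mu$ on the *last edge* $(p_{m-1},p_m)$.

By Lemma 1, the gate is a source at level $0$. If $a=b=0$, or if $a=c=0\ge b$, the new edges are at rest while the inputs are quiet. In these cases the trajectory is extended backward over the interval on which both inputs are defined.

*Lemma 5:* For each $\epsilon\in(0,1)$, one can choose $H,\kappa,N,\ell_*$, and $\lambda\ge4$ so that every gate at every scale $\ell\ge\ell_*$ has the following properties.

1) On $[0,7]$, its signal is within $\epsilon$ of
$$(1-\beta)A(t)+\beta B(t)+\beta\max_{0\le s\le t}(A(s)-B(s)-c)_+ .$$
2) Suppose the second source is the negative of the first, $\beta=\frac12$, and $2A\le c-\epsilon$ on $[0,t_1]$ with $t_1\le7$. Then the gate is quiet until $t_1\ell^2$.

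*Proof:* Put $\Phi_i(t)=\ell^{-1}\int_0^{t\ell^2}x_i\,d\tau$, so that $|\Phi_i|\le21$ on $[0,7]$. The charge across a linear edge $(i,j)$ is $\ell(\Phi_i-\Phi_j)$. Any $j$ vertices gain or lose a total charge of at most $6j/\ell$.

Work first on the maximal initial interval on which the last edge is not clipped at $-\lambda$ and the following edges are linear: all other new edges, and the $k-1$ edges nearest to each input root.

*The wire.* Let $q$ be the charge across the last edge. Every wire edge carries charge $q+O(\mu)$, and every edge of the new lead carries $O(\mu)$. The last edge obeys

$$\dot q=\min\{x_{p_{m-1}}-x_{p_m},\ c/\mu-q\}.$$

Thus $q\le c/\mu$ and $q=\ell(\Phi_{p_{m-1}}-\Phi_{p_m}-\Lambda)$, where $\Lambda$ is nondecreasing, starts at $0$, and grows only when $q\ge c/\mu-6/\ell$. Put $Z=\Phi_{p_0}-\Phi_{p_m}$. Summing the charges along the wire gives

$$\mu q=Z-\Lambda+O(\mu^2). \tag{11}$$

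Consequently $\Lambda\ge Z-c-O(\mu^2)$, and $\Lambda$ grows only when $\Lambda\le Z-c+O(\mu^2)$. As in Skorokhod's reflection formula [12], these two facts imply

$$\Lambda(t)=\max_{0\le s\le t}(Z(s)-c)_++O(\mu^2). \tag{12}$$

In particular, $|\mu q|\le C$. Summing from $p_0$ to the new root shows that the signal of the gate is

$$\Phi_{p_0}-\beta\mu q+O(\mu^2+1/H). \tag{13}$$

*Linearity.* By symmetry, the $N$ links at $p_0$ carry the same charge $Q$. Hence $|Q|\le C/(\kappa N)$ and $|\dot Q|\le6/\ell$. The same holds at $p_m$. The input lead edges under consideration carry at most $|Q|+O(\mu)$ in the gate, and $O(\mu)$ in isolation. All these charges, as well as $c/\mu$, are $O(1/\kappa)$. If $\lambda$ is a sufficiently large multiple of $1/\kappa$, continuity shows that the interval considered includes all $t\in[0,7]$.

*Loading of the inputs.* Fix a copy of the first source, with root $o$ and incidence matrix $D$. Let $w$ and $\delta$ be the differences between its states and voltages in the gate and in isolation. Then $D^Tw=-\delta-Q\mathbf 1_o$. The projection inequality gives $\langle w+\dot w,D\delta-\dot w\rangle\ge0$, and therefore

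$$\frac12\frac d{d\tau}\left(\|w\|^2+\|\delta\|^2\right)+\|\delta\|^2\le-(Q+\dot Q)\delta_o.$$

Put $\gamma=1/(\kappa N)+1/\ell$, which may be assumed to be at most $1$. Since $|\delta_o|\le6/\ell$,

$$\sup_{[0,7\ell^2]}\|w\|^2+\int_0^{7\ell^2}\|\delta\|^2d\tau\le C\gamma\ell.$$

This estimate does not depend on the size or structure of the source.

One of the $k$ lead vertices nearest to $o$ has $\int\delta_i^2\,d\tau\le C\gamma/\kappa$. By the Cauchy–Schwarz inequality, its $\Phi_i$ differs from the isolated value by $O(\sqrt{\gamma/\kappa})$. Passing along the linear lead to $o$ adds at most $\sqrt k\,\|w\|/\ell=O(\sqrt{\kappa\gamma})$, and crossing the link adds $|Q|/\ell$. Hence

$$\Phi_{p_0}=A+O(\sqrt{\gamma/\kappa}),\qquad\Phi_{p_m}=B+O(\sqrt{\gamma/\kappa}).$$

Together with (11)–(13), this proves 1): choose $H$ large, then $\kappa$ small, and then $N$, $\ell_*$, and $\lambda$ large.

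*Exact quietness.* Under the assumptions of 2), (11) gives $\mu q\le c-\epsilon/2$ up to time $t_1\ell^2$ for such parameters. Clipping would require $\mu q\ge c-O(\mu^2)$, so the last edge stays linear. The equations for the voltages and charges are then invariant under reflecting the wire, exchanging the inputs, and negating. By uniqueness, the voltage vanishes at the tap and along the new lead. ■

Thus, up to an error $\epsilon$ per gate, the following operations on signals are available:

$$\frac{A+B}2,\qquad [A]_c=\max_{0\le s\le t}(A(s)-c)_+,\qquad A\oplus_cB=B+\max_{0\le s\le t}(A(s)-B(s)-c)_+.$$

The first uses $\beta=\frac12$ and threshold $50$. The second uses $\beta=\frac12$, $B=-A$, and threshold $2c$. The third uses $\beta=1$. Each operation is 3-Lipschitz in the supremum norm, and the first two are 1-Lipschitz.

### B. The Amplifier

*Definition 4:* A source at scale $\ell$ is *primed* if its level is $0$, $\|x\|_\infty\le2/\ell$, and $F(1)\ge1$. Its *age* is $-t_0$.

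*Lemma 6:* For a sufficiently small absolute $\epsilon$, a fixed arrangement of gates at scale $\ell\ge\sqrt2\,\ell_*$ turns any primed source of age $T\ge3\ell^2$ into a primed source at scale $\ell/\sqrt2$ of age $T-\ell^2$. Each copy of the input loses at most the first $\frac52\ell^2$ time units of its trajectory. Only the thresholds depend on the input.

*Proof:* Consider first the exact operations, on $t\in[0,2]$. Steps 1–4 turn the unknown shape of $F$ into a standard ramp, which prevents errors from accumulating across stages. Step 5 amplifies.

1) Form $F_1=-\left(0\oplus_1(-[F]_0)\right)=\min\{[F]_0,1\}$. It is nondecreasing, vanishes for $t\le0$, and equals $1$ for $t\ge1$.

2) Form $F_2=F_1\oplus_0F_1(\cdot-1)=F_1+F_1(\cdot-1)$.

3) Average the signals $F_2(\cdot-j2^{-10})$, for $0\le j<2^{10}$, in pairs. By monotonicity, the result is within $2^{-9}$ of $F_3(t)=\int_0^1F_2(t-s)\,ds$. This function is nondecreasing. On $[1,2]$, its derivative is $F_1(t)-F_1(t-2)=1$.

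4) With $c_0=F_3(1)\in[0,1]$, form $F_4=[F_3]_{c_0}=(t-1)_+$.

5) Take $A=-F_4$ and $B=-F_4(\cdot-\frac12)-t/2$. The term $-t/2$ is obtained by lowering all voltages of the second source by $1/(2\ell)$. The function $A-B$ equals $t/2$, $1-t/2$, and $(t-1)/2$ on $[0,1]$, $[1,\frac32]$, and $[\frac32,2]$, respectively. Its running maximum is therefore $\min\{t,1\}/2$, and

$$F_5=-(A\oplus_0B)=\left(t-\tfrac32\right)_++\tfrac12(t-1)_+.$$

Thus $F_5\le\frac14$ on $[0,\frac32]$ and $F_5(2)=1$.

The averaging error contributes at most $3\cdot2^{-9}<0.006$ to $F_5$. The number of gates is fixed, so a small absolute $\epsilon\le0.01$ keeps the actual signal within $0.01$ of $F_5$.

Finally, apply $[\,\cdot\,]_{0.27}$. By Lemma 5, the resulting source is exactly quiet until $\frac32\ell^2$, and its signal at $t=2$ is at least $0.71$. Move the time origin to $\frac32\ell^2$ and use the scale $\ell'=\ell/\sqrt2$. The new signal at time $1$ is at least $0.71\sqrt2>1$. All voltages have size at most $5/(2\ell)\le2/\ell'$.

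Every gate above admits the backward extension of Definition 3, and the total delay is at most $\frac52\ell^2$. The new trajectory can therefore be started at $-T+\frac52\ell^2$. After the change of origin, its age is $T-\ell^2$. ■

Fix the parameters accordingly. They are now absolute constants.

Let $L=2^{j/2}\ell_*$. A *timer* is the gate $[2t]_{12.5}$ at scale $L$, built from constant sources at levels $\pm2$. By Lemma 5, it is quiet until $6L^2$, and its signal at $t=7$ exceeds $1$. After a change of origin, it is primed with age $6L^2$.

Apply Lemma 6 at the scales $L,L/\sqrt2,\dots,\sqrt2\,\ell_*$. The squares of these scales sum to less than $2L^2$, so every age is between $4L^2$ and $6L^2$. The result is a primed source $\mathcal T_L$ at scale $\ell_*$.

### C. Embedding in a Grid

*Lemma 7:* There is an absolute $d_0$ such that $\mathcal T_L$ is an induced subgraph of a $d_0$-dimensional grid with sides $O(L)$.

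*Proof:* Add one edge at the root. Each lead, together with its link or this extra edge, then has length equal to its own unit. Moving away from the root, units stay the same or double.

Cut the tree at the tap of each gate whose unit is twice that of the gate it feeds. The pieces are called *blocks*, and the cut vertices are their *exits*. A block of unit $k$ comprises at most two stages, together with any timers and constant sources feeding them. It is therefore a tree of at most $d_0$ *segments*, each a path of $k$ edges, for an absolute $d_0$.

Each exit ends a pendant path of two segments, so two exits of a block are at least four segments apart. Beyond an exit, all segment lengths are multiples of $2k$.

Assign distinct coordinate axes to the segments of each block. Draw each segment in the positive direction of its axis, moving away from the root. The total depth is $O(L)$. It remains to show that distinct nonadjacent vertices $i,i'$ are mapped to points at $\ell_1$-distance at least $2$.

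If one is an ancestor of the other, or both lie in one block, their distance is preserved. Otherwise, consider the last block entered by both root paths, and measure coordinates from its root. One vertex, say $i$, lies beyond an exit $a$. There are two cases.

- Suppose $i'$ is in the block. On the axis of the last segment leading to $a$, the coordinate of $i'$ is $0$, while that of $i$ is at least $k\ge2$.
- Suppose $i'$ is beyond another exit $a'$. Modulo $2k$, the point $i$ agrees with $a$ in all but at most one coordinate, and the same holds for $i'$ and $a'$. The exits differ by $\pm k$ in at least four coordinates. Hence $i$ and $i'$ differ in at least two. ■

*Theorem 2:* There are absolute constants $d_0,T_0,C$, and $c_*>0$ with the following property. Let $T\ge T_0$, $\lambda_1\ge0$, $\lambda_2>0$, and $d\ge d_0$. On some $d$-dimensional grid with sides at most $C\sqrt T$, there are data $y,y'$ and an equilibrium $z(0)$ for $y'$ such that

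$$\|y-y'\|_\infty\le\lambda_2/\sqrt T,$$

and the network with data $y$, started at $z(0)$, satisfies

$$\max_{0\le t\le T}\|x(t)-x^*\|_\infty\le\frac{\lambda_2}{\sqrt T},\qquad\max_{T\le t\le14T}\|x(t)-x^*\|_\infty\ge c_*\lambda_2.$$

The same holds on a tree with degrees at most $2d_0$ and at most $(C\sqrt T)^{d_0}$ vertices.

*Proof:* Choose $L$ with $T\le L^2<2T$, and start the clock at the beginning of the trajectory of $\mathcal T_L$. Each timer has lost at most $\frac52\cdot2L^2=5L^2$ of its quiet period of length $6L^2$. Hence all timers are quiet on $[0,L^2]$. By induction over the gates, every edge outside the timers is at rest during this period.

Define $x'$ by replacing the voltages in each timer with the voltage of its root. Then $\|x(t)-x'\|_\infty\le2/L$ on $[0,L^2]$. Moreover, $z(0)$ is an equilibrium with output $x'$ for the data $y'=x'+D^Tz(0)$, and $\|y-y'\|_\infty\le2/L$. Lemma 1 gives $\|x^*-x'\|_\infty\le2/L$. Thus

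$$\|x(t)-x^*\|_\infty\le4/L\quad\text{on }[0,L^2],\qquad |x_o^*|\le2/L$$

for the root $o$. Since $\mathcal T_L$ is primed at scale $\ell_*$, one has $x_o(t)\ge1/\ell_*$ at some $t\in[4L^2,7L^2]$. For $L\ge4\ell_*$, the error at that time is at least $1/(2\ell_*)$.

For the grid, embed the tree by Lemma 7. Give every other vertex the voltage $4/\ell_*$, in both $x(0)$ and $x'$. Put $z=\lambda$ on edges directed from these vertices into the tree, and $z=0$ on edges between them. These edges never move, so the trajectory on the tree and the preceding estimates are unchanged.

Now multiply all variables by $\lambda_2/\lambda$. Since $\lambda\ge4$, the claims follow with $c_*=1/(2\lambda\ell_*)$ when $\lambda_1=0$. For $\lambda_1>0$, add a constant that makes all voltages positive, including those of $x'$ and $x^*$, and add a further $\lambda_1$ to the data. Then $S$ acts as subtraction of $\lambda_1$, and nothing else changes. ■

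## V. Complexity of Settling

Every $d$-dimensional grid is also a $(d+1)$-dimensional grid, so Theorems 1 and 2 have the following consequence.

*Corollary 1:* There is a finite integer $d_c\ge4$ such that $d$-dimensional grids settle uniformly if and only if $d\le d_c$. As $\varepsilon\to0$, the worst settling times are as follows.

| Graphs | $\sup_G\tau_G(\varepsilon)$ |
|---|---|
| Chains | $\Theta(\varepsilon^{-2})$ |
| 2-D grids | $O(\varepsilon^{-3}\log(1/\varepsilon))$ |
| 3-D grids | $O(\varepsilon^{-6}\log^2(1/\varepsilon))$ |
| 4-D grids | $\exp(O(\varepsilon^{-5}))$ |
| Grids with $d\ge d_0$ | $\infty$ for $\varepsilon<c_*$ |

For fixed $\Delta\ge2d_0$ and $\varepsilon<c_*$, the worst settling time over graphs with at most $n$ vertices and degrees at most $\Delta$ is $\Omega(n^{2/d_0})$ and $O(\sqrt{n\log n})$. The lower bound holds already on trees.

The failure is not caused by a need for distant information. Solve (1) on the subgraph induced by $\mathcal B(o,2r+1)$, and extend its equilibrium by zero. Lemma 4 applies with $\eta=0$. Hence the data in this ball determine $x_o^*$ to within $O(\lambda_2r^{-1}\log(r+1))$ on grids of any fixed dimension. On any bounded-degree graph, they determine it to within $O(\lambda_2r^{-1}\log n)$. The late error in Theorem 2 is produced by the dynamics itself.

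## VI. Conclusion

The compact FLSA network has a size-independent settling time for signals, images, volumes, and four-dimensional arrays. On grids of sufficiently high dimension it does not, and its Lyapunov stability is not uniform in the maximum norm. A long period of accurate output can there be followed by an error of fixed size.

The constant $d_0$ obtained here is very large, and the value of $d_c$ remains unknown. The lower bound uses a specially constructed warm start, so it does not settle the case $z(0)=0$. Extending the two theorems to discrete-time iterations is also left for future work.
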